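# Convex losses in binary regression: uniform consistency and the tails of the link

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $X$ take values in a linear space of finite dimension $k\ge2$, and let $\mathsf P(Y=1\mid X=x)=\phi(\theta x)$, with a known link $\phi$ and an unrestricted linear form $\theta$. We ask when this probability can be estimated in $L^1$, uniformly in $\theta$ and in the distribution of $X$, by minimizing a sum of monotone convex losses of $\theta X_i$ and a convex penalty. The losses and the penalty may depend on the observed covariates, but equal covariates receive equal losses. We prove that this is possible if and only if $t(1-\phi(t)+\phi(-t))\to0$ as $t\to\infty$. In particular, it is impossible for the Cauchy link. For the Student link with $\nu>1$ degrees of freedom and large $n/k$, the best risk attainable with nonnegative losses has exact order $(k/n)^{(\nu-1)/(2\nu)}$, although $\sqrt{k/n}$ is attainable without convexity. For the Cauchy link, consistency is recovered by giving the $i$th observation its own truncated loss, with weight about $1/i$.**

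***Index Terms*—Uniform consistency, binary regression, convex losses, heavy-tailed links.**

## I. Introduction

Let $E$ be a linear space of finite dimension $k$, with dual $E'$. A *link* is an increasing homeomorphism $\phi:[-\infty,\infty]\to[0,1]$. Put $p_\theta(x)=\phi(\theta x)$ and $P(E)=\{p_\theta\mid\theta\in E'\}$, and let $\bar P(E)$ consist of the pointwise limits of sequences in $P(E)$. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $X$ has distribution $\mu$, $Y\in\{0,1\}$, and $\mathsf P(Y=1\mid X)=p_0(X)$ with $p_0\in\bar P(E)$. The risk of an estimator $\hat p$ is
$$R_n(\hat p)=\sup_\mu\ \sup_{p_0\in\bar P(E)}\mathsf E\,d(\hat p,p_0),\qquad d(p,p')=\int_E|p-p'|\,\mathrm d\mu .$$
We call $\hat p$ *uniformly consistent* if $R_n(\hat p)\to0$.

Kazakeviciute and Olivo [8] proved that maximum likelihood over $\bar P(E)$ is consistent uniformly in $p_0$, for each fixed $\mu$ satisfying a mild condition. Their theorem allows every link and puts no bound on $\theta$. Uniformity in $\mu$ is also attainable for every link: a minimum distance estimator has risk $O(\sqrt{k/n})$ (see Section VI). Neither criterion is convex in general. We ask for which links a convex criterion can do the same job.

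The usual convex substitute for the likelihood is the matching loss [2], whose derivative in $z=\theta x$ is $\phi(z)-y$. Kakade et al. [7] analyze gradient descent on this loss for Lipschitz links and bounded covariates, and their error bound grows with $\|\theta\|$. For the logistic link the matching loss is the negative log-likelihood, and Chardon, Pathak and Zhivotovskiy [3] bound the likelihood ratio sharply over all designs and parameters.

On the negative side, Long and Servedio [9] showed that random label noise defeats convex potential boosters. We borrow their mechanism, in which a mislabeled point with a large margin pulls the fit away. Their failure already occurs at the population level. Here the model is correct and the true parameter solves the population equation of the matching loss, so a lower bound has to come from sampling fluctuations. In linear regression convexity can be cheap: with Cauchy errors the best convex loss has asymptotic efficiency above $0.87$ [6]. We know of no earlier characterization of the links for which convex estimation is uniformly consistent.

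A *convex loss* is a pair of convex functions $\ell_0,\ell_1:\mathbb R\to\mathbb R$ such that $\ell_0$ is nondecreasing, $\ell_1$ is nonincreasing, and $\ell_0-\ell_1$ is strictly increasing. These monotonicity properties are automatic for Fisher consistent losses (see Section VI).

A *convex estimator* assigns a convex loss $(\ell_0^x,\ell_1^x)$ to each $x\in E$ and chooses a convex penalty $J:E'\to[0,\infty]$, $J\not\equiv\infty$. These choices may depend on $\phi$, $n$ and $X_1,\dots,X_n$, but not on the labels. The estimator then minimizes
$$F(\theta)=\sum_{i=1}^n\ell^{X_i}_{Y_i}(\theta X_i)+J(\theta).\tag{1}$$
The minimum need not be attained, so $\hat p$ may be any pointwise limit of $p_\theta$ along a minimizing sequence. The definition allows positive leverage-based weights, ridge and lasso penalties, and convex constraints.

Write $G(t)=1-\phi(t)+\phi(-t)$ for the tail of the link. Our results are as follows.

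**Theorem 1.** *Let $k\ge2$ and let $\phi$ be any link. A uniformly consistent convex estimator exists if and only if*
$$tG(t)\xrightarrow[t\to\infty]{}0.\tag{2}$$
*Under (2) one can take $J=0$ and a single nonnegative loss, depending only on $\phi$ and $n/k$. The risk then tends to $0$ whenever $n/k\to\infty$.*

Condition (2) is the Kolmogorov–Feller condition for the weak law of large numbers [5, Section VII.7]. To obtain rates, suppose that $\phi$ is differentiable and that, for some $\nu>0$ and $0<c_0\le C_0$,
$$c_0(1+|z|)^{-\nu-1}\le\phi'(z)\le C_0(1+|z|)^{-\nu-1},\qquad z\in\mathbb R.\tag{3}$$
This holds for the Student link with $\nu$ degrees of freedom. The case $\nu=1$ is the Cauchy link. From now on $c$ and $C$ denote positive constants that depend only on $\phi$, unless stated otherwise, and may change from line to line.

**Theorem 2.** *Assume (3) and put $\kappa=\max\{0,(\nu-1)/(2\nu)\}$. For $k\ge2$ and $n\ge Ck$,*
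$$c\,(k/n)^{\kappa}\le\inf_{\hat p}R_n(\hat p)\le C\,(k/n)^{\kappa},$$
*where the infimum is over convex estimators with nonnegative losses.*

In (1), observations with the same covariate have the same loss. This requirement cannot be dropped.

**Theorem 3.** *Assume (3) with $\nu=1$, and let $n\ge8$. There are nonnegative convex losses $(\ell^i_0,\ell^i_1)$, depending only on $\phi$ and $i$, such that $\sum_{2\le i<2^{\lfloor\log_2n\rfloor}}\ell^i_{Y_i}(\theta X_i)$ has a minimizer $\hat\theta$ with*
$$R_n(p_{\hat\theta})\le C\sqrt{\frac{\log(k\log n)}{\log n}}.$$

Section II introduces the loss used in all the upper bounds, and Section III gives two uniform deviation bounds. Section IV contains the deterministic argument behind the lower bounds. The theorems are proved in Section V, and their scope is discussed in Section VI.

## II. Properties of the truncated loss

For $b\ge2$ define the continuous nondecreasing function
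$$\psi_b(z)=\begin{cases}\max\{0,\phi(z)+z+b\},&z<-b,\\ \phi(z),&|z|\le b,\\ \min\{1,\phi(z)+z-b\},&z>b.\end{cases}$$
It equals $0$ for $z\le-b-1$ and $1$ for $z\ge b+1$. The *$b$-truncated loss* is the matching loss of $\psi_b$:
$$\ell_0(z)=\int_{-\infty}^z\psi_b(u)\,\mathrm du,\qquad \ell_1(z)=\int_z^\infty(1-\psi_b(u))\,\mathrm du .$$
It is a nonnegative convex loss, and $\ell_y'=\psi_b-y$.

**Lemma 1.** *Give observation $i$ the $b_i$-truncated loss with a weight $w_i>0$. The total loss attains its minimum. For every minimizer $\hat\theta$ and every $\theta_0\in E'$,*
$$\sum_iw_i\bigl(\psi_{b_i}(\hat\theta X_i)-Y_i\bigr)(\hat\theta X_i-\theta_0X_i)=0.\tag{4}$$

*Proof:* The $i$th term is a nonincreasing function of the margin $(2Y_i-1)\theta X_i$. It vanishes when the margin is at least $b_i+1$ and tends to $\infty$ as the margin tends to $-\infty$. We may therefore minimize the sum of these functions of $a_i$ over the set
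$$\{(a_i)\mid\text{for some }\theta\text{ and all }i,\ a_i\le\min(b_i+1,(2Y_i-1)\theta X_i)\}.$$
This set is a projection of a polyhedron, so it is closed. The objective has compact sublevel sets on it, so the minimum is attained. The gradient of the total loss vanishes at $\hat\theta$, which gives (4). ■

For definiteness we use the minimizer of least norm for a fixed Euclidean structure.

We next bound a single term of (4). Let $[v]_M=\max(-M,\min(v,M))$. For $z,\hat z\in\mathbb R$ and $y\in\{0,1\}$ put
$$v=\hat z-z,\qquad r=\phi(\hat z)-\phi(z),\qquad f=(\psi_b(\hat z)-y)v,$$
$$\xi=y-\phi(z),\qquad \pi=2\phi(z)(1-\phi(z)).$$
Note that $r$ and $v$ have the same sign. Let $\chi=1$ if $(2y-1)z<0$, and $\chi=0$ otherwise. If $y$ is drawn with mean $\phi(z)$, then $\mathsf E\chi\le G(|z|)$.

**Lemma 2.**

1) *If $|z|>b$, then $f\ge|r|-2G(b/2)-3|z|\chi$.*
2) *If $|z|\le b$, then $f\ge(r-\xi)[v]_{3b}$.*
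3) *Assume (3) with $\nu\ge1$. There are $K\ge4$ and $\gamma\in(0,1]$, depending only on $\phi$, with the following property. If $|z|\le b$, $2^j\le1+|z|<2^{j+1}$, $M=K2^j$ and $g=[v/M]_1$, then*
$$f\ge\gamma r^2-M(\xi g-\gamma\pi g^2).$$

*Proof:* 1) By symmetry suppose that $z>b$. If $y=0$, then $f\ge-(z+b+1)$, because $\psi_b$ vanishes below $-b-1$. Hence $f-|r|\ge-3z$.

If $y=1$, then $f=(1-\psi_b(\hat z))(z-\hat z)$. For $\hat z\le b/2$ this is at least $1-\phi(\hat z)\ge|r|$. For $\hat z>b/2$ we have $|r|\le G(b/2)$. In that case also $f\ge-G(b)$, since $f$ can be negative only when $b<z<\hat z<b+1$.

2) If $|v|>3b$, then $\psi_b(\hat z)=1_{\{v>0\}}$, so $f\ge0$. Thus in all cases $f\ge(\psi_b(\hat z)-y)[v]_{3b}$. Moreover, $|z|\le b$ implies
$$(\psi_b(\hat z)-\phi(\hat z))\,v\ge0.\tag{5}$$
The claim follows because $\phi(\hat z)-y=r-\xi$.

3) Put $\tilde v=Mg=[v]_M$. By (5),
$$f\ge(r-\xi)\tilde v+(\phi(\hat z)-y)(v-\tilde v).$$
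The last term is negative only if $y=1$ and $v>M$, or if $y=0$ and $v<-M$. The two cases are symmetric, so consider the first. As $|z|\le M/2$, we have $\hat z\ge M/2$ and $v-M\le\hat z$. The absolute value of the term is therefore at most
$$\hat z\,(1-\phi(\hat z))\le CM^{1-\nu}=CK^{-\nu}2^{-j\nu}M,$$
whereas $r\ge\phi(z+2^j)-\phi(z)\ge c2^{-j\nu}$. These constants do not depend on $K$. For a large fixed $K$ we obtain, in all cases,
$$f\ge\tfrac12r\tilde v-\xi\tilde v.$$

Now $|r|\le\min(1,C|v|)\le C|\tilde v|$, so $r\tilde v\ge cr^2$. Also $\phi'\ge cM^{-\nu-1}$ between $z$ and $z+\tilde v$, and $\pi\le C2^{-j\nu}$. Hence $r\tilde v\ge cM^{1-\nu}g^2\ge cM\pi g^2$. Apply each of these two bounds to one half of $\frac12r\tilde v$. ■

## III. Uniform deviation bounds

We use two standard facts about a class of sets with Vapnik–Chervonenkis dimension at most $V$ [4, Chapters 3 and 4]. It has at most $(\mathrm eN/V)^V$ traces on $N\ge V$ points. The expected maximal deviation of the empirical measure of $n$ independent points over the class is at most $C\sqrt{V/n}$. Affine halfspaces of $E$ have dimension $k+1\le2k$. The constants in this section are absolute.

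**Lemma 3.** *For all $\mu$ and $p_0$,*
$$\mathsf E\sup_{\theta}\Bigl|d(p_\theta,p_0)-\frac1n\sum_{i=1}^n|p_\theta(X_i)-p_0(X_i)|\Bigr|\le C\sqrt{k/n}.$$

*Proof:* The function $|p_\theta-p_0|$ is the integral over $u\in(0,1)$ of the indicator of $\{p_\theta>u\}\triangle\{p_0>u\}$. For fixed $u$ these sets are symmetric differences of halfspaces with one fixed set. They form a class of dimension at most $2k$. ■

The next lemma uses the offset symmetrization of Liang, Rakhlin and Sridharan [10]. Its logarithm contains the total variance of the labels rather than their number. This is what removes logarithms from Theorem 2.

**Lemma 4.** *Fix finitely many points $x_i\in E$. Let $Y_i$ be independent Bernoulli variables with means $p_i$. Put $\xi_i=Y_i-p_i$, $\pi_i=2p_i(1-p_i)$ and $g_i=[\eta x_i]_1$ for $\eta\in E'$. For $0<\gamma\le1$,*
$$\mathsf E\sup_{\eta\in E'}\sum_i(\xi_ig_i-\gamma\pi_ig_i^2)\le\frac{Ck}\gamma\log\Bigl(1+\frac1k\sum_i\pi_i\Bigr).$$

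*Proof:* Put $h_i=g_i+\gamma(1-2p_i)g_i^2$, so that $|h_i|\le2|g_i|$. Since $|\xi_i|=\pi_i+(1-2p_i)\xi_i$, the $i$th summand equals $\xi_ih_i-\gamma|\xi_i|g_i^2$.

Let $(Y_i')$ be an independent copy of $(Y_i)$, and let $\zeta_i=Y_i-Y_i'$. Given $(Y_i)$, the means of $\zeta_i$ and $|\zeta_i|$ are $\xi_i$ and $|\xi_i|$. By Jensen's inequality it is enough to bound
$$\mathsf E\sup_\eta\sum_{i\in S}(\zeta_ih_i-\gamma g_i^2),\qquad S=\{i\mid\zeta_i\ne0\}.$$
Condition on $S$ and put $m=|S|$. The $\zeta_i$, $i\in S$, are then independent uniform signs. If $m\le k$, the supremum is at most $2m$.

If $m>k$, put $Q=\lceil m/k\rceil$, round each $g_i$ towards zero to a multiple of $1/Q$, and recompute $h_i$. This lowers the sum by at most $3m/Q\le3k$. The rounded vector is determined by the trace of $\{x\mid\eta x\ge1\}$ on the points $\pm Qx_i/l$, where $i\in S$ and $1\le l\le Q$. So it takes at most $(\mathrm eQm/k)^{2k}$ values. For each value,
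$$\mathsf E\exp\Bigl(\frac\gamma2\sum_{i\in S}(\zeta_ih_i-\gamma g_i^2)\Bigr)\le\exp\Bigl(\sum_{i\in S}\Bigl(\frac{\gamma^2h_i^2}8-\frac{\gamma^2g_i^2}2\Bigr)\Bigr)\le1.$$
The expected maximum over these values is therefore at most $(4k/\gamma)\log(\mathrm eQm/k)$.

In both cases the conditional expectation is at most $(Ck/\gamma)\log(1+m/k)$. This is concave in $m$, and $\mathsf Em=\sum_i\pi_i$. ■

## IV. Properties of convex criteria on four points

Let $0<\epsilon\le1$, $0<a\le1$, and let $m,t,\Delta>0$ satisfy
$$at\ge200,\qquad at>1024\,\epsilon\Delta.\tag{6}$$
With $\tau=\epsilon/t$, consider four points and five parameters in the plane:
$$x_1=(1,0),\quad x_2=(1,\tau),\quad x_3=(0,1),\quad x_4=(\tau,1),$$
$$\vartheta_0=(-3,-3),\quad\vartheta_1=(0,t),\quad\vartheta_2=(0,t/2),\quad\vartheta_3=(t,0),\quad\vartheta_4=(t/2,0).$$
Call $\vartheta$ *$j$-accurate* if $|\vartheta x_s-\vartheta_jx_s|\le\epsilon/20$ for every $s$ with $|\vartheta_jx_s|\le4$. This concerns all four points if $j=0$, the points $x_1,x_2$ if $j=1,2$, and the points $x_3,x_4$ if $j=3,4$.

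Suppose that there are $N_s\le2m$ observations at $x_s$, of which $Z_s$ have label $0$. Fix convex losses $(\ell_0^s,\ell_1^s)$ and a convex function $H:\mathbb R^2\to[0,\infty]$, $H\not\equiv\infty$. Put
$$F_Z(\vartheta)=H(\vartheta)+\sum_{s=1}^4\bigl(Z_s\ell_0^s(\vartheta x_s)+(N_s-Z_s)\ell_1^s(\vartheta x_s)\bigr).$$
Say that $Z_s$ is *central* if $|Z_s-N_s(1-\phi(0))|\le\Delta$. Call $Z$

- *$0$-admissible* if $N_s-Z_s\ge am$ for all $s$;
- *$1$-admissible* if $Z_1,Z_2$ are central and $Z_3,Z_4\ge1$;
- *$2$-admissible* if $Z_1,Z_2$ are central and $Z_3=Z_4=0$.

Define $3$- and $4$-admissibility like $1$- and $2$-admissibility, with the two pairs of points exchanged.

**Lemma 5.** *There is a $j\in\{0,\dots,4\}$ such that, for every $j$-admissible $Z$, no minimizer of $F_Z$ is $j$-accurate.*

*Proof:* Suppose that for each $j$ there are a $j$-admissible $Z^j$ and a $j$-accurate minimizer $\hat\vartheta_j$ of $F_{Z^j}$. Put $z_s^j=\hat\vartheta_jx_s$. Then $-4<z_s^0<-2$ for all $s$, and
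$$|z_s^1|,|z_s^2|<2,\qquad|z_s^1-z_s^2|\le\epsilon\qquad(s=1,2).\tag{7}$$
Since $x_3=(x_2-x_1)/\tau$ and $x_4=x_3+\tau x_1$, accuracy also gives $|z_s^1-t|\le t/8$ and $|z_s^2-t/2|\le t/8$ for $s=3,4$. Hence
$$z_s^2>2,\qquad z_s^1-z_s^2\ge t/4,\qquad t/2\le z_s^1-z_s^0\le2t\qquad(s=3,4).\tag{8}$$

The losses are finite everywhere, so the subdifferential rules [11, Theorems 23.8 and 23.9] apply. They give numbers $\alpha_s^j,\beta_s^j\ge0$ with $\alpha_s^j\in\partial\ell_0^s(z_s^j)$ and $-\beta_s^j\in\partial\ell_1^s(z_s^j)$ such that
$$-\sum_s\lambda_s^jx_s\in\partial H(\hat\vartheta_j),\qquad\text{where }\lambda_s^j=Z_s^j\alpha_s^j-(N_s-Z_s^j)\beta_s^j.$$
Let $\alpha_s$ be the right derivative of $\ell_0^s$ at $2$, and put
$$W=\max_s\max(\alpha_s,\beta_s^0).$$
All eight loss functions are $W$-Lipschitz on $[-2,2]$. In particular $W>0$, because $D_s=\ell_0^s-\ell_1^s$ is strictly increasing. The construction is symmetric under exchange of the coordinates, so we may suppose that the maximum is attained at $s=3$ or $s=4$. Put
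$$\sigma=\max_{s=3,4}(\alpha_s+\beta_s^1).$$

*Step 1.* We show that $W\le32\sigma/a$. Monotonicity of $\partial H$ gives
$$\sum_s(\lambda_s^1-\lambda_s^0)(z_s^1-z_s^0)\le0.$$
For $s=1,2$ we have $|\lambda_s^0|,|\lambda_s^1|\le2mW$ and $|z_s^1-z_s^0|\le6$. Each of these two terms is thus at least $-24mW$. For $s=3,4$,
$$\lambda_s^1-\lambda_s^0\ge-2m\beta_s^1-2m\alpha_s+am\beta_s^0\ge am\beta_s^0-2m\sigma,$$
so by (8) the term is at least $am\beta_s^0t/2-4m\sigma t$. Adding the four terms and using (6),
$$\beta_3^0+\beta_4^0\le\frac{16\sigma}a+\frac{96W}{at}\le\frac{16\sigma}a+\frac W2.$$
Also $\alpha_3,\alpha_4\le\sigma$. Therefore $W\le16\sigma/a+W/2$, which proves the claim. In particular $\sigma>0$.

*Step 2.* Add the inequalities $F_{Z^1}(\hat\vartheta_1)\le F_{Z^1}(\hat\vartheta_2)$ and $F_{Z^2}(\hat\vartheta_2)\le F_{Z^2}(\hat\vartheta_1)$. Everything that does not depend on the labels cancels, leaving
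$$\sum_s(Z_s^1-Z_s^2)\bigl(D_s(z_s^1)-D_s(z_s^2)\bigr)\le0.$$
For $s=3,4$ we have $Z_s^1-Z_s^2\ge1$, and the slope of $D_s$ on $[2,z_s^1]$ is at least $\alpha_s+\beta_s^1$. By (8), these two terms add up to at least $\sigma t/4$. For $s=1,2$ we have $|Z_s^1-Z_s^2|\le2\Delta$, so by (7) each term is at least $-4\Delta W\epsilon$. Together with Step 1,
$$\sigma t/4\le8\Delta W\epsilon\le256\,\Delta\sigma\epsilon/a.$$
This contradicts (6). ■

## V. Uniform consistency

We first turn Lemma 5 into a lower bound for the risk. Put
$$\omega(\epsilon)=\min_{|z|\le5}\bigl(\phi(z+\epsilon/20)-\phi(z)\bigr)>0.$$

**Lemma 6.** *For each $A\ge1$ there are $m_0,c>0$, depending only on $A$ and $\phi$, with the following property. Let $q$ be an integer with $1\le q\le k/2$, and let $m=n/(4q)\ge m_0$. Suppose that $t>0$ and $\epsilon\in(0,1]$ satisfy*
$$m(1-\phi(t))\ge1/A,\qquad m(1-\phi(t/2))\le A,\tag{9}$$
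*and that (6) holds with*
$$a=\phi(-4)/4,\qquad\Delta=2m(\phi(\epsilon)-\phi(0))+\sqrt m.$$
*Let $\hat p$ be a convex estimator, with nonnegative losses if $q>1$. Then $R_n(\hat p)\ge c\,\omega(\epsilon)$.*

*Proof:* Identify $E$ with $\mathbb R^k$ and take $q$ planes spanned by disjoint pairs of coordinates. Place a copy of $x_1,\dots,x_4$ in each plane, and let $\mu$ be uniform on these $4q$ points. Draw the components of the true parameter in the planes independently and uniformly from $\{\vartheta_0,\dots,\vartheta_4\}$. Set its remaining coordinates to zero.

Fix one plane. Its counts $N_s$ have mean $m$ and variance at most $m$. With probability at least $1/2$, all four lie in $[m/2,2m]$. Condition on covariates for which this holds, and on the labels in the other planes. The component in the fixed plane is still uniformly distributed.

Under $\vartheta_j$ the $Z_s$ are independent binomial variables, and $Z$ is $j$-admissible with probability at least some $c_1=c_1(A)>0$. Indeed, for large $m_0$, Chebyshev's inequality gives probability at least $1/2$ to each requirement $N_s-Z_s\ge am$ and to each centrality requirement. By (9), each requirement $Z_s\ge1$ has probability at least $1-\mathrm e^{-1/(2A)}$. Each requirement $Z_s=0$ has probability at least $(1-A/m)^{2m}\ge\mathrm e^{-4A}$.

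Add to $J$ the losses of the observations in the other planes. Take the infimum over all coordinates outside the fixed plane, and let $H$ be the lower semicontinuous hull of the result. Then $H$ is convex, nonnegative, not identically infinite, and does not depend on $Z$. Since the losses are continuous, $\inf F=\inf F_Z$. Take $j$ from Lemma 5.

Suppose that the true component is $\vartheta_j$, that $Z$ is $j$-admissible, and that $|\hat p(x_s)-p_0(x_s)|\le\omega(\epsilon)$ for all four $s$. Then $\phi^{-1}(\hat p(x_s))$ is within $\epsilon/20$ of $\vartheta_jx_s$ whenever $|\vartheta_jx_s|\le4$. These points span the plane. So the components, in this plane, of the minimizing sequence that defines $\hat p$ converge to a $j$-accurate limit. By lower semicontinuity the limit minimizes $F_Z$, contrary to Lemma 5.

Thus, with probability at least $c_1/10$, the error exceeds $\omega(\epsilon)$ at one of the four points of the plane. Each point has mass $1/(4q)$. Summing over the planes, the average of $\mathsf E\,d(\hat p,p_0)$ over the true parameter is at least $c_1\omega(\epsilon)/40$. ■

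In the upper bounds we may take $p_0=p_{\theta_0}\in P(E)$. Indeed, $P(E)$ is dense in $\bar P(E)$ for $d$, and replacing $p_0$ by $p_0'$ changes the law of the sample by at most $n\,d(p_0,p_0')$ in total variation. We write $v_i,r_i,\xi_i,\pi_i,\chi_i$ for the quantities of Section II at $z_i=\theta_0X_i$, $\hat z_i=\hat\theta X_i$ and $y=Y_i$. Lemma 4 is always applied conditionally on the covariates. Put $\rho(b)=\sup_{t\ge b}tG(t)$.

*Proof of Theorem 1:* Assume (2). For $n\ge16k$, use the $b$-truncated loss with $b=(n/k)^{1/4}$ and unit weights. By (4) and parts 1 and 2 of Lemma 2,
$$\sum_i|r_i|\min(|v_i|,1)\le2nG(b/2)+3\sum_{|z_i|>b}|z_i|\chi_i+3b\sum_{|z_i|\le b}\xi_i\Bigl[\frac{v_i}{3b}\Bigr]_1.$$
By Lemma 4 with $\gamma=b^{-2}$, the last sum has expectation at most $nb^{-2}+Ckb^2\log(1+n/k)$. Hence
$$\mathsf E\,\frac1n\sum_i|r_i|\min(|v_i|,1)\le2G(b/2)+3\rho(b)+\frac{C\log b}b.$$
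The right side tends to $0$ as $n/k\to\infty$, and it involves neither $\mu$ nor $\theta_0$. The link is uniformly continuous. So for each $\epsilon>0$ there is a $\delta\in(0,1]$ such that
$$|r_i|\le\epsilon+|r_i|\min(|v_i|,1)/\delta.$$
Lemma 3 now gives $R_n(p_{\hat\theta})\to0$.

Conversely, suppose that (2) fails. The substitution $Y\mapsto1-Y$, $\theta\mapsto-\theta$, $\phi(z)\mapsto1-\phi(-z)$ preserves the class of convex estimators. We may therefore assume that, for some $\delta\in(0,1]$, there are arbitrarily large $u$ with $u(1-\phi(u))\ge\delta$.

For such a $u$, let $t$ maximize $z^2(1-\phi(z))$ on $[0,u]$. Then
$$t^2\ge\delta u,\qquad t(1-\phi(t))\ge\delta,\qquad1-\phi(t/2)\le4(1-\phi(t)).$$
Take $q=1$, $m=\lceil1/(1-\phi(t))\rceil$ and $n=4m$. Both $t$ and $m$ tend to infinity with $u$. Condition (9) holds with $A=8$, and $\Delta\le3m\le6t/\delta$. So (6) holds for large $u$ with the fixed value $\epsilon=a\delta/7000$. By Lemma 6, every convex estimator has risk at least $c\,\omega(\epsilon)$ for infinitely many $n$. ■

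*Proof of Theorem 2:* For the lower bound take
$$q=\lfloor k/2\rfloor,\qquad m=\frac n{4q},\qquad t=m^{1/\nu},\qquad\epsilon=c_2\min\{1,\sqrt{t/m}\},$$
with a constant $c_2\le1$. By (3), condition (9) holds with $A$ depending only on $\phi$, and
$$\epsilon\Delta\le Cm\epsilon^2+\epsilon\sqrt m\le Cc_2^2t+c_2\sqrt t.$$
Thus (6) holds when $c_2$ is small and $n/k$ is large. Since $\omega(\epsilon)\ge c\epsilon\ge c(k/n)^\kappa$, Lemma 6 gives the lower bound.

The upper bound is trivial for $\nu\le1$. For $\nu>1$ use the $b$-truncated loss with $b=(n/k)^{1/\nu}$ and unit weights. Divide the indices with $|z_i|\le b$ into the classes $2^j\le1+|z_i|<2^{j+1}$. Within class $j$ we have $\sum_i\pi_i\le Cn2^{-j\nu}$. Combine (4) with parts 1 and 3 of Lemma 2, and apply Lemma 4 to each class. This gives
$$\gamma\,\mathsf E\sum_ir_i^2\le2nG(b/2)+3n\rho(b)+Ck\sum_{j\ge0:\,2^j\le1+b}2^j\log\bigl(1+C(b/2^j)^\nu\bigr).$$
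The first two terms are at most $Cnb^{1-\nu}=Ckb$. The sum over $j$ is at most $Cb$. Therefore
$$\mathsf E\,\frac1n\sum_i|r_i|\le C\sqrt{kb/n}=C(k/n)^\kappa,$$
and Lemma 3 completes the proof. ■

*Proof of Theorem 3:* Put $L=\lfloor\log_2n\rfloor-1$ and $I_l=\{i\mid2^l\le i<2^{l+1}\}$ for $1\le l\le L$. Give each observation in $I_l$ the $2^l$-truncated loss with weight $2^{-l}$. Let
$$S=\sum_l2^{-l}\sum_{i\in I_l}r_i^2,\qquad U=\sum_l2^{-l}\sum_{i\in I_l,\ |z_i|>2^l}|z_i|\chi_i.$$
Let $V_{lj}\ge0$ be the supremum in Lemma 4 for the indices $i\in I_l$ with $|z_i|\le2^l$ and $2^j\le1+|z_i|<2^{j+1}$. Only $j\le l$ occurs. We have $S\le L$ and $\sum_lG(2^{l-1})\le C$. So (4) and parts 1 and 3 of Lemma 2 give
$$\gamma S\le C+3\min(U,L)+K\sum_{l=1}^L\sum_{j=0}^l2^{j-l}V_{lj}.\tag{10}$$

Write $z=\theta_0X$. Since $G(t)\le C/t$,
$$\begin{aligned}\mathsf E\min(U,L)&\le\sum_l2^l\,\mathsf E\Bigl[\min(2^{-l}|z|,L)\,G(|z|)\,1_{\{|z|>2^l\}}\Bigr]\\&\le C\,\mathsf E\sum_{l:\,2^l<|z|}\min\bigl(1,L2^l/|z|\bigr)\le C\log(2L).\end{aligned}$$

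Next let $\mu_j=\mathsf P(2^j\le1+|z|<2^{j+1})$. Lemma 4 and Jensen's inequality give
$$\mathsf EV_{lj}\le Ck\log(1+2^{l-j}\mu_j/k).$$
For $x>0$, splitting the series at $2^sx=1$ shows that
$$\sum_{s\ge0}2^{-s}\log(1+2^sx)\le Cx\log(2+1/x).$$
So the double sum in (10) has expectation at most
$$C\sum_{j\le L:\ \mu_j>0}\mu_j\log(2+k/\mu_j)\le C\log\bigl(2+k(L+1)\bigr),$$
by concavity and $\sum_j\mu_j\le1$. We conclude that $\mathsf ES\le C\log(2kL)$.

Finally, apply Lemma 3 to each block $I_l$ and average over the blocks:
$$\mathsf E\,d(p_{\hat\theta},p_0)\le\sqrt{\frac{\mathsf ES}L}+\frac1L\sum_l\min\bigl(1,C\sqrt{k2^{-l}}\bigr)\le C\sqrt{\frac{\log(2kL)}L}+\frac{C\log(2k)}L.$$
As the risk never exceeds $1$, this proves the theorem. ■

## VI. Discussion

Condition (2) holds for every link with a finite mean, including the logistic, probit and complementary log-log links. A finite mean is not necessary, as tails of order $1/(t\log t)$ show. The Cauchy link just fails it. No Student link admits the rate $\sqrt{k/n}$ in Theorem 2: the exponent is $1/4$ for $\nu=2$ and $3/7$ for $\nu=7$.

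Without convexity, the rate $\sqrt{k/n}$ is available for every link by the minimum distance method of Yatracos (see [4]). Let $\hat\theta$ minimize, to within $1/n$,
$$\sup_{\eta\in E'}\Bigl|\frac1n\sum_i(p_\theta(X_i)-Y_i)\operatorname{sign}(\eta X_i)\Bigr|.$$
Taking $\eta=\hat\theta-\theta_0$ gives
$$\frac1n\sum_i|r_i|\le2\sup_\eta\Bigl|\frac1n\sum_i\xi_i\operatorname{sign}(\eta X_i)\Bigr|+\frac1n.$$
The Vapnik–Chervonenkis bound and Lemma 3 then give $R_n(p_{\hat\theta})\le C\sqrt{k/n}$.

The monotonicity in the definition of a convex loss holds for every Fisher consistent loss. Suppose that each $z$ is the unique minimizer of $\phi(z)\ell_1+(1-\phi(z))\ell_0$, and let $z<z'$. The affine function
$$u\mapsto u\bigl(\ell_1(z')-\ell_1(z)\bigr)+(1-u)\bigl(\ell_0(z')-\ell_0(z)\bigr)$$
is positive at $\phi(z)$ and negative at $\phi(z')$. Hence it is positive at $0$ and negative at $1$. This says that $\ell_0$ strictly increases and $\ell_1$ strictly decreases.

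The distributions in the lower bounds have no outlying covariates. They are uniform on finitely many vectors of length close to $1$, so they also satisfy the condition of [8]. Weighting does not help, because the two pairs of points can exchange roles and the true parameter can give the large margin to the pair with the steeper loss. These distributions do change with $n$, and we claim no inconsistency for a fixed $\mu$.

Two questions remain open. Theorem 3 shows that losses depending on the position of an observation in the sample can go beyond (2). We have not determined the exact condition on the link for such losses, nor their best rate for the Cauchy link. Our lower bounds also use that each loss depends on $\theta$ only through $\theta X_i$. We do not know whether (2) remains necessary when the losses are arbitrary convex functions of $\theta$.
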